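# Limits on algorithms of the Q-learning type that simulate few actions per state

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms for discounted Markov decision processes that simulate, in each round, at most $m$ of the $A$ actions in each of $s$ states. The two algorithms of Bhatnagar and Babu (2008) have $m=A$ and $m=1$. Let costs lie in $[0,1]$, let $H\ge2$ be the effective horizon, and require an expected loss of at most $\varepsilon\le H/320$ from each initial state. We prove that order
$$\Big(\frac Am+\min\{\log(sA),\,H\log A\}\Big)\frac{H^3}{\varepsilon^2}$$
rounds are necessary. Two algorithms show that this is sharp up to a universal constant if $s\ge A^H$, if $A/m\ge H\log A$, or if $\varepsilon\log(sAH/\varepsilon)\le 1/(H\sqrt s)$. Under the first or third condition, the best scheme with one action per state uses fewer simulations than the best synchronous scheme by a factor of exact order $\min\{A,\log(sA),H\log A\}$.

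*Keywords:* Q-learning; Markov decision processes; Partly asynchronous simulation; Lower bounds; Randomized policies

## 1. Introduction

When a Markov decision process (MDP) is available only through a simulator, an algorithm must decide which transitions to simulate. Bhatnagar and Babu (2008) propose two variants of Q-learning that decide this differently. Their Algorithm-1 is synchronous and simulates every state–action pair in every round. Their Algorithm-2 is partly asynchronous. It visits every state in every round but simulates only one action there, drawn from a running randomized policy. They suggest that this may be advantageous when there are many states and actions. We ask how many simulations it can save if the update rules may be redesigned freely.

The synchronous pattern has been studied since Kearns and Singh (1999). Write $s$ and $A$ for the numbers of states and actions, and $H=1/(1-\alpha)$ for discount factor $\alpha$. Azar, Munos, and Kappen (2012) show that equal sampling of all pairs is minimax optimal for estimating the whole Q-function with high confidence. We therefore look for a gain in finding a policy. For that task, $O(H^3\varepsilon^{-2}\log(sAH/\varepsilon))$ synchronous rounds suffice (Li, Wei, Chi, & Chen, 2020). Zurek and Chen (2026) determine the complexity of oblivious sampling up to absolute constants. Running a synchronous method with one action per state multiplies its number of rounds by $A$.

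Adaptive sampling is known to remove logarithms in other settings. Median elimination finds a near-best arm of a bandit with $O(A/\varepsilon^2)$ samples (Even-Dar, Mannor, & Mansour, 2006), which is optimal (Mannor & Tsitsiklis, 2004). Zamir, Boone, Zurek, and Chen (2026) close the logarithmic gap for regret in episodic MDPs. Such methods concentrate their samples wherever they are needed. A partly asynchronous scheme cannot move samples between states. Moreover, each state must choose what to simulate while the values of its successors are still being learned.

We treat schemes with any number $m$ of actions per state and round. Put $L=\min\{\log(sA),H\log A\}$ and count rounds in units of $H^3/\varepsilon^2$. We prove three bounds.

- For $\varepsilon\le H/320$, every algorithm needs order $A/m+L$ rounds (Theorem 1).
- A model-free algorithm needs only order $A/m+H\log A$ rounds, for every $\varepsilon\le H$ and however large $s$ is (Theorem 2).
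- A model-based algorithm needs only order $A/m+\log(sA)$ rounds, when $\varepsilon$ is below an explicit threshold (Theorem 3).

Where the bounds meet, one action per state thus costs the *sum* $A+L$. Every method that samples all pairs equally costs at least the *product* $AL$. Our criterion is the expected loss from each initial state, with the initial state unknown to the algorithm. This is weaker than requiring a small loss at all states simultaneously with high probability, as Li et al. (2020) do.

Several ingredients come from earlier work.

- The lower bound combines the self-loop of Azar et al. (2012), a tree as in Jaksch, Ortner, and Auer (2010), and standard testing arguments.
- Placing a no-regret learner at each state goes back to Even-Dar, Kakade, and Mansour (2009). Our first algorithm is closest to V-learning, which also replays past policies backwards (Jin, Liu, Wang, & Yu, 2021), and to the variance-corrected method of Li, Chi, Wei, and Chen (2022). Both have logarithmic factors in $s$. We avoid these by a change of measure on trajectories, in the spirit of Russo and Zou (2016).
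- The policy recursion is follow-the-regularized-leader (Lattimore & Szepesvári, 2020) with limited advice (Seldin, Bartlett, Crammer, & Abbasi-Yadkori, 2014). Removing a logarithm through the choice of potential is an idea of Audibert and Bubeck (2009).
- Our second algorithm uses a reference value function (Sidford, Wang, Wu, Yang, & Ye, 2018), product weights (Cesa-Bianchi, Mansour, & Stoltz, 2007), and an approachability step (Blackwell, 1956).

Section 2 defines the model and the two algorithms. Section 3 proves the bounds. Section 4 compares the two simulation patterns, and Section 5 states what remains open.

## 2. Framework and algorithms

The MDP has $s\ge2$ states, $A\ge2$ actions in each state, and discount factor $\alpha\in[1/2,1)$. A simulation of the pair $(i,u)$ returns a cost $G\in[0,1]$ with mean $g(i,u)$ and a next state $\eta$ with law $p(i,u,\cdot)$. The joint law depends only on $(i,u)$, and each simulation uses fresh randomness. Each pair has at most $d$ possible successors, where $2\le d\le s$. The choice $d=s$ imposes no restriction.

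Write $pV(i,u)=\sum_jp(i,u,j)V(j)$. For a stationary randomized policy $\pi$, a subscript $\pi$ on a function of $(i,u)$ denotes its average over $u\sim\pi(i)$. Let $P_\pi$ be the transition matrix and put $F_\pi V=g_\pi+\alpha P_\pi V$. The discounted cost of a policy $\psi$ is $J_\psi$. The optimal cost is $J^*$, the optimal Q-function is $Q^*$, and $\mu^*$ is an optimal stationary deterministic policy.

Squares, products and inequalities of vectors are componentwise, and $\|\cdot\|$ is the maximum norm. Throughout, $0<\varepsilon\le H$, and $c_0,C$ denote positive universal constants.

Fix $1\le m\le A$. In a *round of width $m$*, the algorithm selects at most $m$ distinct actions in each state and simulates each of them once. The selection may be randomized and may depend on all earlier rounds at all states. After $T$ rounds the algorithm returns a policy $\psi$, possibly randomized and history dependent. Let $T_m(\varepsilon)$ be the least $T$ for which some algorithm guarantees
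$$E\,J_\psi(i)-J^*(i)\le\varepsilon\quad\text{for every such MDP and every state } i.\tag{1}$$

Algorithm-1 of Bhatnagar and Babu has width $A$. Their Algorithm-2 has width 1, since its policy update only reads the Q-table.

### 2.1. The policy recursion

Both of our algorithms run the following recursion separately at each state, on a set of $K\le A$ actions and with a step-size $a>0$. Define $f(0)=0$ and
$$f(x)=x\log x-\frac{2K}{m}\Big[x\log\Big(1+\frac1{Kx}\Big)+\frac1K\log(1+Kx)\Big],\qquad x>0.$$
With $q(x)=(x+1/K)/2$, differentiation gives
$$x f''(x)=1+\frac{1}{m\,q(x)}.\tag{2}$$

At step $t$, let $\pi_t$ be the probability vector that minimizes
$$a\sum_{t'<t}\langle\pi,\hat\ell_{t'}\rangle+\sum_u f(\pi(u)).\tag{3}$$
Draw $m$ actions independently from the distribution $u\mapsto q(\pi_t(u))$, and let $I_t$ be the set of actions drawn. It contains $u$ with probability $\nu_t(u)=1-(1-q(\pi_t(u)))^m$. Observe a loss $\ell_t(u)$ for each $u\in I_t$, and put
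$$\hat\ell_t(u)=\mathbf 1\{u\in I_t\}\,\ell_t(u)/\nu_t(u).$$
We shall write $D=\log A+3A/m$.

### 2.2. Algorithm-A

Set
$$\lambda=\log(2A),\quad \gamma=1+\frac1{2H},\quad a=\frac{\varepsilon}{96H^2},\quad n_1=\lceil64H\lambda\rceil,\quad n_{r+1}=\lfloor\gamma n_r\rfloor .$$
Epoch $r$ consists of $n_r$ steps. Start with $V_0=0$. The policy recursion uses all $A$ actions and is not restarted between epochs. In epoch $r$, the *return* of a simulation is $G+\alpha V_{r-1}(\eta)$.

Each step $t$ takes three rounds. At every state $i$:

1. In each of the first two rounds, draw an action independently from $\pi_t(i)$ and simulate it. Call the returns $Y_t$ and $Y_t'$.
2. In the third round, simulate each $u\in I_t$. Pass its return minus $Y_t$ to the policy recursion as $\ell_t(u)$.

At the end of the epoch, set
$$V_r(i)=\frac1{n_r}\sum_{t\in\text{epoch }r}Z_t,\qquad Z_t=\frac{Y_t+Y_t'}2-2a(Y_t-Y_t')^2,\tag{4}$$
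and let $\phi_r$ be the average of $\pi_t$ over the epoch. Since $a\le1/(4H)$, induction shows that $Z_t$ lies between $Y_t$ and $Y_t'$, and that all returns and values lie in $[0,H]$.

Stop after the first epoch $\bar r$ at which $n=\sum_{r\le\bar r}n_r$ reaches $C(D+H\lambda)H^3/\varepsilon^2$. Let $\psi^r$ be the policy that uses $\phi_r,\phi_{r-1},\dots,\phi_1$ at times $0,\dots,r-1$ and uniform actions afterwards. Return $\psi^r$ with probability $n_r/n$.

### 2.3. Algorithm-B

Set
$$\iota=\log\frac{sAH}\varepsilon,\quad n_0=\Big\lceil\frac{400H^3}{\varepsilon^2}\Big\rceil,\quad \rho=H^2\sqrt{\iota/n_0},\quad a=\frac\varepsilon{240H^2}.$$
First simulate every pair $n_0$ times, which takes $\lceil A/m\rceil n_0$ rounds. Let $\hat g,\hat p$ be the empirical model and $\hat Q,\hat J$ its optimal values. Keep only the actions with $\hat Q(i,u)\le\hat J(i)+2\rho$, and run the policy recursion on these.

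Put $R_\pi=(I-\alpha\hat P_\pi)^{-1}$. The *temporal difference* of a simulation at state $i$ is $\delta=G+\alpha\hat J(\eta)-\hat J(i)$, so $|\delta|\le H$.

Start with $y_1=z_1=(1,\dots,1)\in\mathbb R^s$ and perform $n=\lceil960(D+2\log(2s))H^3/\varepsilon^2\rceil$ steps. Step $t$ takes two rounds.

1. Compute, with $\operatorname{sign}(0)=1$,
$$w_t=(I-\alpha\hat P_{\pi_t})^{\mathsf T}y_t-z_t/H,\qquad W_t=-\sqrt H\operatorname{sign}(w_t).$$
2. At each state $i$, simulate an action drawn from $\pi_t(i)$ and put $c_t(i)=\delta-12a\delta^2$. Set
$$B_t=(I-\alpha\hat P_{\pi_t})W_t-c_t,\qquad B_t'=-R_{\pi_t}B_t/H,$$
$$y_{t+1}=y_t(1+aB_t),\qquad z_{t+1}=z_t(1+aB_t').\tag{5}$$
3. At each state $i$, simulate each $u\in I_t$. Pass $\ell_t(u)=\delta+\alpha\hat pW_t(i,u)$ to the policy recursion.

Return the stationary policy $\pi_t$ for a uniformly chosen $t\le n$.

## 3. Complexity analysis

### 3.1. The lower bound

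**Theorem 1.** *Let $L=\min\{\log(sA),H\log A\}$. For $0<\varepsilon\le H/320$,*
$$T_m(\varepsilon)\ge c_0\Big(\frac Am+L\Big)\frac{H^3}{\varepsilon^2}.$$
*This holds even if $d=2$, the costs are known, and (1) is required at only one known state.*

**Proof.** Take a complete $A$-ary tree of depth $k$, where $0\le k\le H/8$ and $2A^k\le s$. It has at most $s-1$ nodes. All remaining states are absorbing and have cost zero. Call one of them the exit.

Every action at a tree node costs 1 and leads to the exit with probability $q=1/(2H)$. Otherwise it leads to the corresponding child or, at a leaf, back to the same leaf. Call this model 0. There are $M=A^{k+1}$ leaf–action pairs. For each such pair $b$, model $b$ raises the exit probability at $b$ to $q(1+\Delta)$, where $\Delta=80\varepsilon/H\le1/4$.

*Reduction to testing.* In model 0, every policy has cost $J=1/(1/H+\alpha q)\ge2H/3$ from every tree node. Let $Jx_\psi(b)$ be the expected discounted number of uses of $b$ by $\psi$ in model 0, starting from the root. Then $x_\psi\ge0$ and $\sum_bx_\psi(b)\le1$.

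In model $b$, the value function of model 0 has Bellman residual $-\alpha q\Delta J$ at $b$ and zero elsewhere. The cost of $\psi$ is therefore $J$ minus $\alpha q\Delta J$ times its expected discounted number of uses of $b$. That number is at most $Jx_\psi(b)$, because a history that avoids the exit is no more likely in model $b$ than in model 0.

For the policy that goes directly to $b$ and repeats it, the number is
$$\frac{(\alpha(1-q))^kJ}{1+\Delta\alpha qJ}\ge\frac{13}{16}\cdot\frac{12}{13}J=\frac34J.$$
Here we used $\alpha(1-q)\ge1-3/(2H)$ and $\alpha qJ\le1/3$. Thus the loss of $\psi$ at the root in model $b$ is at least $\alpha q\Delta J^2(3/4-x_\psi(b))$. Since $\alpha q\Delta J^2\ge H\Delta/9>8\varepsilon$, condition (1) forces
$$\frac1M\sum_bE_b\,x_\psi(b)>\frac58.\tag{6}$$
Put $\chi=q\Delta^2/(1-q)$, so that $\chi\le6400\,\varepsilon^2/H^3$.

*The term $L$.* No pair is simulated more than $T$ times. We may therefore draw $T$ outcomes for every pair in advance. Their likelihood ratio $\Lambda_b$ between models $b$ and 0 satisfies $E_0(\Lambda_b-1)^2=(1+\chi)^T-1$. The left side of (6) is at most
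$$\frac1M+\frac1ME_0\max_b|\Lambda_b-1|\le\frac12+\sqrt{\frac{e^{T\chi}-1}M}.$$
Hence $T\chi\ge\log(1+M/64)\ge(\log M)/64$.

Choose $k$ as large as allowed. Either $k+1>H/8$, or $2M>s$ and hence $M^3>sA$. In both cases $\log M\ge L/8$, so $T\chi\ge L/512$.

*The term $A/m$.* Now take $k=0$, and let $N_b$ count the simulations of $b$. Then $\sum_bN_b\le mT$. By the chain rule, the relative entropy of the run in model 0 with respect to model $b$ is at most $\chi E_0N_b$. The inequalities of Pinsker and Jensen bound the left side of (6) by $1/2+\sqrt{\chi mT/(2A)}$. Hence $T\chi\ge A/(32m)$.

The two bounds together prove the claim. □

### 3.2. The policy recursion

From now on, $E_t$ denotes expectation given everything before step $t$. For the analysis, $\ell_t(u)$ is defined for all $u$ by imagining the simulations that were not performed.

**Lemma 1.** *Suppose that $|\ell_t(u)|\le1/(4a)$ for all $t,u$, and that $\ell_t$ and $I_t$ are independent given the past. Then, for every $n$ and every fixed action $u^*$,*
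$$E\sum_{t\le n}\big(\langle\pi_t,\ell_t\rangle-\ell_t(u^*)\big)\le\frac Da+2a\,E\sum_{t\le n}\langle\pi_t,\ell_t^2\rangle.$$

**Proof.** Let $\Phi_t$ be the minimum in (3). Convexity gives $\Phi_1=Kf(1/K)\ge-D$. Since $f\le0$ on $[0,1]$, we also have $\Phi_{n+1}\le a\sum_t\hat\ell_t(u^*)$.

All components of $\pi_t$ are positive, because $f'(0+)=-\infty$. First-order optimality therefore gives
$$\Phi_{t+1}=\Phi_t+a\langle\pi_t,\hat\ell_t\rangle-\sum_u\omega_u(\pi_{t+1}(u)),\tag{7}$$
where, with $x=\pi_t(u)$ and $z=a\hat\ell_t(u)$,
$$\omega_u(y)=z(x-y)-[f(y)-f(x)-f'(x)(y-x)].$$

From $(1-q)^m\le1/(1+mq)$ and (2), we get $1/\nu_t(u)\le xf''(x)$. Hence $|z|\le xf''(x)/4$. Also by (2), $f''(y)\ge f''(x)/4$ for $0<y\le2x$. It follows that $\omega_u'(2x)\le0$. The concave function $\omega_u$ thus attains its maximum on $[0,2x]$, where
$$\omega_u(y)\le|z||x-y|-f''(x)(x-y)^2/8\le2z^2/f''(x).$$
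Finally,
$$E_t\frac{2z^2}{f''(x)}=\frac{2a^2E_t\ell_t(u)^2}{\nu_t(u)f''(x)}\le2a^2\pi_t(u)E_t\ell_t(u)^2.$$
Sum (7) over $t$ and use $E_t\hat\ell_t=E_t\ell_t$. □

### 3.3. Analysis of Algorithm-A

We first show that $V_r$ does not underestimate the cost of $\psi^r$ by much. The difficulty is that $\psi^r$ may steer towards states whose estimates happened to be low. A union bound over states would introduce $\log s$. Instead we use the fact that $l$ decisions can raise the probability of a trajectory by at most a factor $A^l$ over uniform play.

**Lemma 2.** *For every $1\le r\le\bar r$,*
$$EJ_{\psi^r}\le EV_r+\beta_r,\qquad\beta_r=12aH^2+17\sqrt{H^3\lambda/n_r}.$$

**Proof.** At each state, let $v_t$ be the conditional variance of $Y_t$. Then $E_tZ_t=E_tY_t-4av_t$. The conditional variance of $Z_t$ is at most $2v_t$, because $Z_t$ lies between $Y_t$ and $Y_t'$.

Let $\bar v_j$ and $\xi_j$ be the averages of $v_t$ and of $Z_t-E_tZ_t$ over epoch $j$, viewed as vectors indexed by states. By (4),
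$$V_j=F_{\phi_j}V_{j-1}-4a\bar v_j+\xi_j.\tag{8}$$

Fix $r$ and an initial state $i$. Given the data, let $X_0=i,X_1,\dots$ be a fresh trajectory under $\psi^r$. Taking expectations over both data and trajectory, define
$$\Xi=E\sum_{h<r}\alpha^h|\xi_{r-h}(X_h)|,\qquad\Sigma=E\sum_{h<r}\alpha^h\bar v_{r-h}(X_h).$$
Unrolling (8) gives
$$EJ_{\psi^r}(i)\le EV_r(i)+4a\Sigma+\Xi+\alpha^rH.\tag{9}$$

*Bounding $\Xi$ by $\Sigma$.* Put $\tau=\sqrt{\lambda/(Hn_r)}\le1/(8H)$ and $\zeta_j=\tau n_j(|\xi_j|-2\tau\bar v_j)$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to the increments $\pm\tau(Z_t-E_tZ_t)$. For every fixed state $x$ this gives
$$E\big[e^{\zeta_j(x)}\mid\text{epochs before }j\big]\le2.$$

Let $l\le r$ and fix states $x_0,\dots,x_{l-1}$. The terms $\zeta_{r-h}(x_h)$ belong to different epochs, so
$$E\exp\sum_{h<l}\zeta_{r-h}(x_h)\le2^l.$$
Whatever the data, the probability of this state sequence under $\psi^r$ is at most $A^l$ times its probability under uniform actions. The latter does not depend on the data. Summing over sequences and applying Jensen's inequality yields
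$$E\sum_{h<l}\zeta_{r-h}(X_h)\le l\lambda,\qquad l\le r.\tag{10}$$

Since $\alpha\gamma\le1-1/(2H)$, the weights $\alpha^h/n_{r-h}$ decrease in $h$ and have sum at most $2H/n_r$. Summation by parts in (10) with these weights gives
$$\Xi\le2\tau\Sigma+\frac{2H\lambda}{\tau n_r}.\tag{11}$$

*Bounding $\Sigma$ by $\Xi$.* Convexity gives, for $G\in[0,1]$ and any real $V$,
$$(G+\alpha V)^2\le H+\alpha V^2.\tag{12}$$
Averaging over an epoch and using Jensen's inequality, we obtain
$$\bar v_j\le H+\alpha P_{\phi_j}V_{j-1}^2-(F_{\phi_j}V_{j-1})^2.$$
By (8), $V_j\le F_{\phi_j}V_{j-1}+|\xi_j|$. Both $V_j$ and $F_{\phi_j}V_{j-1}$ lie in $[0,H]$. Therefore
$$\bar v_j\le H+\alpha P_{\phi_j}V_{j-1}^2-V_j^2+2H|\xi_j|.$$
The squared terms telescope along the trajectory, and $V_0=0$. Thus $\Sigma\le H^2+2H\Xi$.

Insert this in (11) and use $4\tau H\le1/2$. The result is
$$\Xi\le8\sqrt{H^3\lambda/n_r}\le H,\qquad\Sigma\le3H^2.$$
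Also $\alpha^r\le\gamma^{-r}\le\sqrt{n_1/n_r}$ and $n_1\le65H\lambda$, so $\alpha^rH\le9\sqrt{H^3\lambda/n_r}$. Substitution in (9) finishes the proof. □

**Theorem 2.** *For all $s$ and all $0<\varepsilon\le H$, Algorithm-A satisfies (1). Consequently*
$$T_m(\varepsilon)\le C\Big(\frac Am+H\log A\Big)\frac{H^3}{\varepsilon^2}.$$

**Proof.** At each state, $|\ell_t(u)|\le H$ and $E_t\langle\pi_t,\ell_t^2\rangle=2v_t$. Apply Lemma 1 with $u^*=\mu^*(i)$. Its variance term is exactly the expected amount subtracted in (4). Hence
$$\sum_rn_rEV_r\le\sum_rn_rF_{\mu^*}(EV_{r-1})+D/a.\tag{13}$$

Put $\beta_0=\beta_1$ and $e_r=EV_r+\beta_r-J^*$. For $r\ge1$, Lemma 2 gives $e_r\ge EJ_{\psi^r}-J^*\ge0$. Also $e_0\le\beta_1\le3H$. Since $\beta_r$ is nonincreasing, $\beta_r-\alpha\beta_{r-1}\le\beta_r/H$.

Let $x=\sum_{r=1}^{\bar r}n_re_r$. Subtract $nJ^*=nF_{\mu^*}J^*$ in (13) and use $n_{r+1}\le\gamma n_r$. This gives
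$$0\le x\le\alpha\gamma P_{\mu^*}x+3Hn_1+\frac1H\sum_rn_r\beta_r+\frac Da.$$
The expected loss of the returned policy is at most $\|x\|/n$. As $1-\alpha\gamma\ge1/(2H)$, it is at most
$$\frac{6H^2n_1}n+\frac{2HD}{an}+24aH^2+\frac{34\sqrt{H^3\lambda}}n\sum_r\sqrt{n_r}.\tag{14}$$

We claim that $\sum_r\sqrt{n_r}\le13\sqrt{Hn}$. If $\bar r<H$, this follows from Cauchy–Schwarz. Otherwise each of the last $\lceil H\rceil$ epochs has length at least $n_{\bar r}/2$, so $n_{\bar r}\le2n/H$. Moreover $n_{r+1}\ge(1+1/(4H))n_r$, so $\sum_r\sqrt{n_r}\le9H\sqrt{n_{\bar r}}$. The claim follows.

Thus (14) is at most
$$\frac{390H^3\lambda}n+\frac{192H^3D}{\varepsilon n}+\frac\varepsilon4+442\sqrt{\frac{H^4\lambda}n}.$$
This is at most $\varepsilon$ when the constant in the stopping rule is large enough. At stopping, $n$ is at most three times the threshold, and the algorithm has used $3n$ rounds. □

### 3.4. Analysis of Algorithm-B

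The two weight vectors have separate roles. The weights $y_t$ keep the average of $W_t$ approximately below $J^*-\hat J$. The weights $z_t$ keep it approximately above the average of $J_{\pi_t}-\hat J$. Enforcing both at all states costs only an additive $\log(2s)$.

**Theorem 3.** *Suppose that $0<\varepsilon\le H$ and*
$$\varepsilon\log(sAH/\varepsilon)\le\frac1{H\sqrt d}.\tag{15}$$
*Then Algorithm-B satisfies (1). Consequently*
$$T_m(\varepsilon)\le C\Big(\frac Am+\log(sA)\Big)\frac{H^3}{\varepsilon^2}.$$

**Proof.** *The preliminary estimates.* Put $\kappa=2\sqrt{d\iota/n_0}$. Apply Hoeffding's inequality to $G+\alpha J^*(\eta)$ and to the indicator of each subset of possible successors. With probability at least $1-4sAe^{-2\iota}$,
$$\|\hat g+\alpha\hat pJ^*-Q^*\|\le\rho/H,\qquad\max_{i,u}\|\hat p(i,u,\cdot)-p(i,u,\cdot)\|_1\le\kappa.$$
The complementary event adds at most $4\varepsilon^2/(sAH)\le\varepsilon/4$ to the expected loss. From now on we condition on preliminary data that satisfy these two bounds. By (15) and $\iota\ge1$,
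$$\rho\le\frac1{20\sqrt H},\qquad\kappa\le\frac1{10H^{5/2}},\qquad6H^2\rho\kappa\le0.03\,\varepsilon.\tag{16}$$

Contraction gives $\|\hat Q-Q^*\|\le\rho$. Hence $\mu^*(i)$ is kept at every state, and every kept action has $Q^*(i,u)-J^*(i)\le4\rho$. For kept pairs, write $\theta(i,u)=E\delta$ and $v(i,u)=E\delta^2$. Then $|\theta|\le6\rho$. By (12) and (16),
$$v(i,u)\le H+\alpha p\hat J^2(i,u)-\hat J(i)^2+12H\rho\le2H+\alpha\hat p\hat J^2(i,u)-\hat J(i)^2.$$

For every stationary $\pi$ on the kept actions, we therefore have
$$R_\pi v_\pi\le2H^2,\qquad\|R_\pi\theta_\pi-(J_\pi-\hat J)\|\le6H^2\rho\kappa.\tag{17}$$
The first bound follows by telescoping. The second follows from $J_\pi-\hat J=(I-\alpha P_\pi)^{-1}\theta_\pi$ and the resolvent identity.

*The weights.* Put $V_\pi=R_\pi(\theta_\pi-12av_\pi)$. Then $\|V_\pi\|\le6H\rho+24aH^2\le\sqrt H$. The definitions give
$$E_tB_t=(I-\alpha\hat P_{\pi_t})(W_t-V_{\pi_t}),\qquad E_tB_t'=(V_{\pi_t}-W_t)/H.$$
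By the choice of $W_t$,
$$E_t\big[\langle y_t,B_t\rangle+\langle z_t,B_t'\rangle\big]=\langle w_t,W_t-V_{\pi_t}\rangle\le0.\tag{18}$$

We have $|c_t(i)|\le2|\delta|$, and $R_\pi/H$ is a stochastic matrix. Together with (17), this gives
$$|B_t|,|B_t'|\le4H,\qquad E_tB_t^2\le8H+8v_{\pi_t},\qquad E_t(B_t')^2\le24H.$$
In particular, the weights stay positive. By (18), the expected sum of all $2s$ weights never exceeds $2s$. By Jensen's inequality, the expected logarithm of each weight is at most $\log(2s)$.

Now use $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, in (5). We obtain
$$E\sum_t\big[(I-\alpha\hat P_{\pi_t})W_t-\theta_{\pi_t}+4av_{\pi_t}\big]\le\frac{\log(2s)}a+8aHn,\tag{19}$$
$$E\sum_t(V_{\pi_t}-W_t)\le\frac{H\log(2s)}a+24aH^2n.\tag{20}$$

*The policies.* The losses satisfy $|\ell_t(u)|\le2H$ and $E_t\ell_t(u)^2\le2v(i,u)+2H$. Lemma 1, applied at every state, gives
$$E\sum_t\big[\theta_{\pi_t}+\alpha\hat P_{\pi_t}W_t-\theta_{\mu^*}-\alpha\hat P_{\mu^*}W_t-4av_{\pi_t}\big]\le\frac Da+4aHn.\tag{21}$$
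Add (19) and (21), and multiply by the nonnegative matrix $R_{\mu^*}/n$. This yields
$$\frac1nE\sum_tW_t\le R_{\mu^*}\theta_{\mu^*}+\frac{H(D+\log(2s))}{an}+12aH^2.$$
Combine this with (20), with $V_\pi\ge R_\pi\theta_\pi-24aH^2$, and with (16)–(17):
$$\frac1nE\sum_tJ_{\pi_t}-J^*\le\frac{H(D+2\log(2s))}{an}+60aH^2+0.06\,\varepsilon\le0.56\,\varepsilon.$$
Adding $\varepsilon/4$ for the exceptional event proves (1). The number of rounds is $\lceil A/m\rceil n_0+2n$, which has the stated order. □

## 4. Comparison of the two simulation patterns

A synchronous round uses $sA$ simulations and a partly asynchronous round uses $s$. The worst-case saving available from the second pattern is therefore $AT_A(\varepsilon)/T_1(\varepsilon)$. Below, $\asymp$ denotes equality up to universal constant factors.

**Corollary 1.** *Let $0<\varepsilon\le H/320$, and suppose that at least one of the following holds: (i) $s\ge A^H$; (ii) $A/m\ge H\log A$; (iii) condition (15). Then*
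$$T_m(\varepsilon)\asymp\Big(\frac Am+L\Big)\frac{H^3}{\varepsilon^2}.$$
*Under (i) or (iii),*
$$\frac{A\,T_A(\varepsilon)}{T_1(\varepsilon)}\asymp\min\{A,\ \log(sA),\ H\log A\}.$$

**Proof.** Under (i) or (ii), Theorem 2 matches Theorem 1. Under (iii), the smaller of the bounds in Theorems 2 and 3 does so. Conditions (i) and (iii) do not involve $m$, so they cover both $m=1$ and $m=A$. Since $L\ge1$, the ratio has order $AL/(A+L)\asymp\min\{A,L\}$. □

Table 1 summarizes the comparison.

**Table 1.** Optimal orders under (i) or (iii), in units of $H^3/\varepsilon^2$.

| Pattern | Rounds | Simulations per state |
|---|---|---|
| All actions, as in Algorithm-1 | $L$ | $AL$ |
| $m$ actions | $A/m+L$ | $A+mL$ |
| One action, as in Algorithm-2 | $A+L$ | $A+L$ |

In these regimes, simulating more than $\lceil A/L\rceil$ actions per state reduces the number of rounds by at most a constant factor. If $A\le L$, one action per state needs the same order of rounds as a full sweep.

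The saving does not grow indefinitely with the state space. Once $s\ge A^H$, the number of rounds at width one has order $(AH^3+H^4\log A)/\varepsilon^2$ for every $\varepsilon\le H/320$, and further states do not increase it.

## 5. Conclusions

We proved a lower bound for every algorithm that uses either simulation pattern of Bhatnagar and Babu, or any width between them. Under the conditions of Corollary 1 the bound is attained. For very large state spaces or high accuracy, the partly asynchronous pattern does save simulations, and the saving has exact order $\min\{A,\log(sA),H\log A\}$.

The upper bounds are for the algorithms of Section 2. We claim no rate for the original SPSA recursions, and we count simulations rather than arithmetic or memory. One range remains open: $\varepsilon$ violates (15), and both $A/m$ and $\log s$ are much smaller than $H\log A$. Theorem 1 still holds there, but we do not know whether it is sharp for every width.
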